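# Dimension-Free Routing Is Near-Optimal Against Unions of Convex Perturbation Types on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against several types of adversarial perturbation routes each input to a specialist. We ask whether a pipeline of this kind, built from linear classifiers, can match the best possible defense. We consider two classes, each a finite mixture of Gaussians with one shared covariance, and an adversary who chooses among $k$ compact convex perturbation sets.

We prove that the optimal robust risk is attained, up to an additive $\varepsilon$, using a number of linear features that depends only on $k$, $\varepsilon$ and the number of components. The bound is triply exponential, and it involves no loss in attack radius or noise level. We also construct a near-optimal pipeline and a fixed list of perturbations that is near-optimal against every classifier. The construction makes a dimension-free, tower-type number of calls to an exact convex optimization oracle.

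No polynomial bound on the number of features is possible. For two Gaussians and suitably constructed types, the optimal risk is below $0.2\%$, while any risk below $49\%$ requires $\exp(\Omega((\log k/\log\log k)^2))$ features.

## 1 INTRODUCTION

A classifier trained against one type of perturbation often fails against another [Tramèr and Boneh, 2019]. Maini et al. [2022] responded with PROTECTOR, which guesses the type of an attack and hands the input to a specialist. They analyze one Gaussian task under $\ell_1$ and $\ell_\infty$ attacks. There, a pipeline that reads two linear features has robust accuracy of about $99\%$, however large the dimension.

Their analysis explicitly sets aside the optimal defense. For two Gaussians with a shared covariance and *one* symmetric convex perturbation set, the optimal defense is linear [Bhagoji et al., 2019]. A union of perturbation sets is not convex, and the adversary can choose the type after seeing the input. This leaves a basic question. *Does a bounded number of linear specialists always suffice to approach the optimal risk, or must the defense become more complex as the dimension grows?*

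We answer this question for binary classification of Gaussian mixtures with a shared covariance, under any finite union of compact convex types.

- **A bounded number of features suffices** to come within an additive $\varepsilon$ of the optimum (Theorem 1). The bound is independent of the dimension, the means, the covariance, and the shapes and sizes of the types.
- **A near-optimal pipeline can be constructed** with a dimension-free number of convex programs (Theorem 2). The construction also certifies near-optimality, through a finite list of perturbations.
- **Superpolynomially many features can be necessary**, already for two Gaussians and constant $\varepsilon$ (Theorem 3).

These are structural results. The upper bounds are far too large for practical use.

## 2 RELATED WORK

**Multiple perturbation types.** Tramèr and Boneh [2019] prove trade-offs between types. They and Maini et al. [2020] train a single model against a union. Maini et al. [2022] and Zhang and Wang [2026] route among experts. We compare routing with the best measurable classifier.

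**Optimal robust risk.** Bhagoji et al. [2019] and Pydi and Jog [2020] express the optimal risk as a transport problem, and we start from this duality. For Gaussian data, Dan et al. [2020] obtain sharp learning rates under one norm. Dobriban et al. [2023] solve special two-class and three-class models, and Delgosha et al. [2022] treat sparse attacks asymptotically. Emmanouilidis et al. [2026] give sufficient conditions for robust classification of Gaussian mixtures. We know of no earlier dimension-free approximation of the optimum for general unions, or for general mixtures under one arbitrary convex type.

**Dimension reduction in Gaussian space.** The closest results in spirit concern noise stability [De et al., 2017, Ghazi et al., 2018] and suprema of Gaussian processes [De et al., 2024]. They preserve averages, or values at typical points. A robust classifier must also be correct at atypical points, which may lie arbitrarily far from the data.

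**Borrowed techniques.** Lemma 2 applies the displacement convexity argument of McCann [1997], in its form for general convex costs [Cordero-Erausquin, 2004, Ambrosio et al., 2008]. Transport under convex constraints was studied by Jimenez and Santambrogio [2012]. Our stopping rules are energy increments, as in regularity lemmas [Frieze and Kannan, 1999]. Combining pairwise tests is standard for unions of convex hypotheses [Goldenshluger et al., 2015].

## 3 OPTIMAL ROBUSTNESS FROM BOUNDEDLY MANY FEATURES

### 3.1 PROBLEM SETTING

**Data.** There are finitely many components. Those in $\mathcal A$ have label $+1$, those in $\mathcal B$ have label $-1$, and both sets are nonempty. We draw a component $c$ with probability $p_c$. The input is $X\sim\mathcal N(\mu_c,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite, and $y$ is the label of $c$.

**Adversary.** The perturbation types are nonempty compact convex sets $K_1,\dots,K_k\subset\mathbb R^d$. For a Borel classifier $h$, define
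$$\operatorname{Risk}(h)=\Pr\big[h(X+\delta)\ne y\text{ for some }\delta\in K_1\cup\dots\cup K_k\big],\qquad R^*=\inf_h\operatorname{Risk}(h).$$
The adversary thus knows the input, its label and the entire defense. We write
$$m=k^2\,|\mathcal A|\,|\mathcal B|.$$

**Features.** A classifier *uses $N$ linear features* if it is a function of $N$ linear forms of its input. For a pipeline, this count includes the features read by the router.

Multiplication by $\Sigma^{-1/2}$ preserves convexity and the number of features, so we assume $\Sigma=I$ from now on.

### 3.2 A DIMENSION-FREE BOUND

**Theorem 1 (Dimension-free optimality).** *There is an absolute constant $C$ such that, in the setting of Section 3.1 and for every $0<\varepsilon\le 1/2$, some classifier with risk at most $R^*+\varepsilon$ uses at most*
$$\exp\exp\exp\big(C\,m\,\varepsilon^{-4}\ln^3(m/\varepsilon)\big)$$
*linear features.*

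In the task of Maini et al. [2022], the plane of their two features contains the means, and projection onto it maps both balls into themselves. Two features are then exactly optimal (see Appendix A.1). This symmetry is absent in general, even for $\ell_p$ balls once the noise is correlated. The difficulty is that the adversary can move freely in every direction that the classifier ignores.

The proof, in Appendix B, has three steps. We first show that the adversary loses little by confusing only pairs of inputs whose noise vectors are within distance $O(\sqrt{\ln(m/\varepsilon)})$. Convexity then lets us divide each attack into small steps, which turns robustness into linear constraints on gradients. Finally, these constraints survive averaging over all but boundedly many directions.

## 4 A NEAR-OPTIMAL PIPELINE

A *pipeline* has a finite set of explanations $\omega$ for the label $+1$ and a finite set of explanations $\omega'$ for the label $-1$. Each pair has an affine specialist $\ell_{\omega,\omega'}$. On input $z$, the router selects a pair attaining
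$$\max_{\omega}\min_{\omega'}\ell_{\omega,\omega'}(z).\tag{1}$$
The selected specialist predicts $+1$ exactly when its value is nonnegative. Constant classifiers also count as pipelines.

Our router makes a finer choice than that of PROTECTOR. An explanation names a perturbation type, a mixture component and a coarse location of the clean input. It need not be the true explanation.

We count exact operations on real numbers, including square roots and evaluations of the normal distribution function $\Phi$, in coordinates where $\Sigma=I$. An *oracle call* returns a minimizer of a convex quadratic or linear function over some $K_i\times K_{i'}$.

**Theorem 2 (Near-optimal defense and attack).** *In the setting of Section 3.1, let $0<\varepsilon\le1/2$. There are a number $C(m,\varepsilon)$ and a deterministic algorithm with the following guarantee. Given the means and weights, it uses $C(m,\varepsilon)$ oracle calls and $C(m,\varepsilon)\,d$ operations, and returns:*

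1. *a pipeline $h$ with at most $C(m,\varepsilon)$ specialists, and a number $\widehat R$, such that $\operatorname{Risk}(h)\le\widehat R\le R^*+\varepsilon$;*
2. *a list of at most $C(m,\varepsilon)$ perturbations in $K_1\cup\dots\cup K_k$, such that every classifier has risk at least $R^*-\varepsilon$ against an adversary restricted to the list.*

*One can take $C(m,\varepsilon)$ to be a tower of exponentials of height $O(\varepsilon^{-5}\ln^2(m/\varepsilon))$.*

The list depends on neither the input nor the classifier. The adversary adapts only by choosing an entry. The proof is in Appendix C.

**Learning from samples.** Suppose we run the algorithm on an estimated model within total variation distance $\varepsilon$ of the true one. Every risk changes by at most $\varepsilon$, so the output has true risk at most $R^*+3\varepsilon$. For two equally likely Gaussians with known covariance, $O(d/\varepsilon^2)$ samples therefore suffice with probability $0.99$, whatever the types.

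## 5 POLYNOMIALLY MANY FEATURES ARE NOT ENOUGH

**Theorem 3 (Lower bound).** *There are absolute constants $c>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $3\ln n\le s\le\sqrt n$, there are two equally likely classes $\mathcal N(\pm\mu,I)$ in dimension $n+2^n$, and $k=\binom n{2s}$ origin-symmetric compact convex types, such that*
$$R^*\le\Phi(-3s/\sqrt n),$$
*while every classifier using at most $e^{cn}$ linear features has risk at least $\frac12-\frac1n$.*

Take $n$ to be a square and $s=\sqrt n$. Then $R^*<0.002$ and $\ln k=\Theta(\sqrt n\ln n)$, so risk below $0.49$ requires $\exp(\Omega((\log k/\log\log k)^2))$ features.

Take instead $s=\lceil3\ln n\rceil$ and $\varepsilon=n^{-1/2}$. Then excess risk $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-2}))$ features, with $k=\exp(O(\log^2(1/\varepsilon)))$.

The union in Theorem 3 is itself one compact set, so convexity cannot be dropped from Theorem 1. The types are constructed in Appendix D, and they are not $\ell_p$ balls.

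## 6 CONCLUSION

For binary Gaussian mixtures with a shared covariance and convex types, routing among linear specialists approaches the optimal robust risk at a cost independent of the dimension. That cost can be superpolynomial in the number of types.

A large gap remains between Theorems 1 and 3, and our lower bound does not address fixed $k$. We also do not treat more than two labels or unequal covariances.

## A ATTACKS AS TRANSPORT PLANS

**Setup.** We write $|\cdot|$ for the Euclidean norm and $P_F$ for orthogonal projection onto a subspace $F$. In each Euclidean space, $\mathbb B$ is the unit ball, and $\gamma$ denotes both the standard Gaussian measure and its density. Let $R_F$ be the infimum of the risk over classifiers that depend only on $P_Fz$. It is nonincreasing in $F$.

Appendices A to C use the parameters
$$\eta=\varepsilon/11,\qquad r=\sqrt{8\ln(m/\eta)},\qquad\sigma=\eta/r,\qquad\rho=\sqrt{1-\sigma^2}.$$
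They satisfy $\rho^2\ge3/4$ and $1-\rho\le1/\rho-1\le\sigma^2$.

### A.1 DUALITY

For each of the $m$ tuples $j=(a,i,b,i')$ with $a\in\mathcal A$, $b\in\mathcal B$ and $1\le i,i'\le k$, define the compact convex set
$$T_j=\mu_a-\mu_b+K_i-K_{i'}.$$
We write $a(j)$ and $b(j)$ for the two components. Attacks of types $i$ and $i'$ can send $\mu_a+x$ and $\mu_b+x+u$ to the same point exactly when $u\in T_j$.

Let $C=(C_j)$ be a family of compact subsets of $F$. A *plan for $C$* is a family $\pi=(\pi_j)$ of measures on pairs $(x,u)\in F\times C_j$ such that:

- for each $a$, the laws of $x$ under the $\pi_j$ with $a(j)=a$ sum to at most $p_a\gamma$;
- for each $b$, the laws of $x+u$ under the $\pi_j$ with $b(j)=b$ sum to at most $p_b\gamma$.

The total mass $|\pi|$ is at most $1/2$. Let $M(C)$ be its supremum over plans. Integrals against $\pi$ include a sum over $j$. A plan in $F$ extends to $\mathbb R^d$ by adding to $x$ an independent standard Gaussian in $F^\perp$.

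For compact sets $A_a\subset F$, put
$$B_b=\bigcup_{j:\,b(j)=b}\big(A_{a(j)}+P_FT_j\big),\qquad\operatorname{cost}(A)=\sum_ap_a\big(1-\gamma(A_a)\big)+\sum_bp_b\,\gamma(B_b).$$
The next lemma is the duality of Bhagoji et al. [2019] in our notation.

**Lemma 1.** $R_F=M(P_FT)=\inf_A\operatorname{cost}(A)$.

*Proof.* For each pair in a plan for $P_FT$, the two inputs can be attacked so that their projections agree. A classifier depending on $P_Fz$ fails on at least one of them. Hence $M(P_FT)\le R_F$. This step does not use convexity.

Given $A$, predict $+1$ exactly when $P_Fz\in\bigcup_{a,i}(P_F\mu_a+A_a+P_FK_i)$. This classifier has risk at most $\operatorname{cost}(A)$.

To close the chain we use Strassen's theorem. For finite Borel measures $\alpha,\beta$ on Polish spaces and a closed relation $\Gamma$, it states that the largest mass of a measure on $\Gamma$ with marginals at most $\alpha$ and $\beta$ equals
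$$\inf_{A\text{ compact}}\ \alpha(A^c)+\beta(\Gamma(A)).$$
This is Theorem 11 of Strassen [1965], after adding an isolated atom on each side to equalize the masses. Applied to $\mathcal A\times F$ and $\mathcal B\times F$, it gives $M(P_FT)=\inf_A\operatorname{cost}(A)$. ∎

**Note.** If $P_FT_j\subset T_j$ for all $j$, every plan for $P_FT$ extends to a plan for $T$, so $R_F=R^*$. This covers the task of Maini et al. [2022].

### A.2 SHORT DISPLACEMENTS SUFFICE

**Lemma 2.** *Suppose every $C_j$ is compact and convex. Then there is a plan $\pi$ for $C$ such that $|\pi|\ge M(C)-2\eta$, such that $|u|\le r$ almost everywhere, and such that the law of $x+tu$ under $\pi_j$ is at most $\gamma$ for every $j$ and $t\in[0,1]$.*

*Proof.* Start with a compactly supported plan of mass at least $M(C)-\eta$. Fix $j$, and let $\alpha,\beta\le\gamma$ be the laws of $x$ and $x+u$ under $\pi_j$. We will replace $\pi_j$ by a measure on $F\times C_j$ that has the same $\alpha$ and $\beta$ and satisfies
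$$\int f(x+tu)\,e^{t(1-t)|u|^2/2}\,d\pi_j\le\int f\,d\gamma\qquad(f\ge0,\ 0<t<1).\tag{2}$$
This suffices. Taking $f=1$ and $t=1/2$ gives $\pi_j(|u|>r)\le e^{-r^2/8}=\eta/m$, and we discard these pairs.

**Smooth costs.** Let $c$ be smooth with $\nabla^2c\succeq I$. We show that an optimal coupling of $\alpha$ and $\beta$ for the cost $c(u)$ satisfies (2).

By Kantorovich duality [Villani, 2009, Theorem 5.10], there is a continuous function $\chi$ such that the coupling is concentrated on pairs $(x,x')$ where $x'$ attains
$$\varphi(x)=\max_{x'\in\operatorname{supp}\beta}\big[\chi(x')-c(x'-x)\big].$$
The function $\varphi$ is locally semiconvex. By Alexandrov's theorem [Villani, 2009, Theorem 14.25], there is a Borel set $\Omega$ of full Lebesgue measure on which $\varphi$ has a second-order expansion and $\nabla\varphi$ is differentiable relative to $\Omega$. On $\Omega$ the maximizer is $x'=x+u(x)$, where $\nabla c(u(x))=\nabla\varphi(x)$.

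Let $H=\nabla^2c(u(x))$. The function $\varphi(\cdot)+c(x'-\cdot)$ is minimized at $x$, so $H+\nabla^2\varphi\succeq0$. Hence $I+\nabla u=H^{-1}(H+\nabla^2\varphi)$ has nonnegative real eigenvalues $\lambda_i$. The Jacobian of $G_t(x)=x+tu(x)$ therefore satisfies
$$J_t=\prod_i(1-t+t\lambda_i)\ge J_1^{\,t}.$$

For $0<t<1$, the map $G_t$ is injective on $\Omega$. Indeed, if $x+tu=\tilde x+t\tilde u$, the two maximality conditions give
$$c(u)+c(\tilde u)\le c\big(tu+(1-t)\tilde u\big)+c\big(t\tilde u+(1-t)u\big).$$
Strict convexity forces $u=\tilde u$, and then $x=\tilde x$.

The set $\Omega$ is a countable union of sets on which $u$ is Lipschitz, so the area formula applies. For Borel $D\subset\Omega$,
$$\alpha(D)\le\beta(G_1D)\le\gamma(G_1D)\le\int_D\gamma(G_1x)\,J_1\,dx.$$
We also have $\alpha\le\gamma$. Thus, almost everywhere, the density of $\alpha$ is at most
$$\gamma(x)^{1-t}\big(\gamma(G_1x)J_1\big)^t\le e^{-t(1-t)|u|^2/2}\,\gamma(G_tx)\,J_t.$$
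Changing variables through the injective map $G_t$ proves (2).

**Enforcing the constraint.** Let $d_n$ be the convolution of $\operatorname{dist}(\cdot,C_j+\mathbb B/n)$ with a smooth probability density supported in $\mathbb B/n$. It is smooth and convex, it vanishes on $C_j$, and $d_n\ge\operatorname{dist}(\cdot,C_j)-2/n$.

Use the cost $c_n(u)=|u|^2/2+n\,d_n(u)$. The cost of the original $\pi_j$ does not depend on $n$. So under the optimal couplings, the integral of $\operatorname{dist}(u,C_j)$ is $O(1/n)$. These couplings live on one compact set, and any weak limit point is supported on $F\times C_j$. Inequality (2) passes to the limit for bounded continuous $f$, and hence holds for all Borel $f\ge0$. ∎

## B DIMENSION-FREE OPTIMALITY (THEOREM 1)

Appendix B.1 converts a near-optimal classifier into linear inequalities for smooth functions. Appendix B.2 finds a subspace on which these inequalities nearly persist. Appendix B.3 enlarges it so that long attacks cannot pass for short ones. Appendix B.4 then bounds the mass of the plans in the enlarged subspace.

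**Parameters.** Set
$$L=\Big\lceil\frac{4r^2}{\sigma^2\eta}\Big\rceil,\quad\tau=\frac{\eta\sigma}3,\quad\zeta=\frac\eta{4r},\quad S=\Big\lceil\frac m{\sigma^2\zeta^2}\Big\rceil,\quad D=\Big\lceil\frac{2\ln S}{\sigma^2}\Big\rceil.$$

### B.1 LINEARIZING ROBUSTNESS

Let $Uf(x)=\mathbb Ef(\rho x+\sigma Z)$ with $Z\sim\gamma$. This operator preserves Gaussian means. For $0\le f\le1$, differentiating the Gaussian kernel gives
$$|\nabla Uf|\le1/\sigma,\qquad\|\nabla^2Uf\|_{\rm op}\le1/\sigma^2.\tag{3}$$

By Lemma 1 with $F=\mathbb R^d$, choose compact sets $A_a$ of cost at most $R^*+\eta$. Let $B_b$ be the associated sets. For $0\le l\le L$, define
$$\phi_{j,l}=U\,\mathbf 1_{A_{a(j)}+(l/L)T_j}.$$
Convexity gives $\frac{l-1}LT_j+\frac1LT_j=\frac lLT_j$. Hence, for $l\ge1$, all $x$ and all $v\in T_j$,
$$\phi_{j,l}\big(x+v/(\rho L)\big)\ge\phi_{j,l-1}(x).$$
If also $|v|\le2r$, Taylor's theorem and (3) give
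$$L(\phi_{j,l}-\phi_{j,l-1})(x)+\langle\nabla\phi_{j,l}(x),v\rangle\ \ge\ -\Big(\frac1\rho-1\Big)\frac{2r}\sigma-\frac{2r^2}{\rho^2\sigma^2L}\ \ge\ -3\eta.\tag{4}$$

### B.2 A SUBSPACE THAT CONTAINS THE AVERAGED GRADIENTS

For a subspace $E$, let $\mathbb E_Ef(x)=\mathbb Ef(P_Ex+P_{E^\perp}Z)$, and let $\xi^E_{j,l}=\mathbb E_E\nabla\phi_{j,l}$. These fields depend only on $P_Ex$, but they take values in $\mathbb R^d$. We use the Hilbert norm
$$\|\xi\|^2=\frac1L\sum_j\sum_{l=1}^L\int|\xi_{j,l}|^2\,d\gamma.$$
By (3), $\|\xi^E\|^2\le m/\sigma^2$.

**Lemma 3.** *There is a subspace $E$ with $\ln(1+\dim E)\le D^S\ln(2mL)$ and $\|P_{E^\perp}\xi^E\|\le2\zeta$.*

*Proof.* Let $f_i$ be the Hermite component of degree $i$ of an indicator $f$. Then $\nabla Uf_i$ has Hermite degree $i-1$ and squared norm $i\rho^{2i}\|f_i\|_2^2$. So the part of $\nabla Uf$ of degree at least $D$ has squared norm at most
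$$\max_{i>D}\,ie^{-\sigma^2i}\le\sigma^{-2}e^{-\sigma^2D/2}\le\zeta^2/m.$$
The operator $\mathbb E_E$ is an orthogonal projection that commutes with the decomposition by degree. Hence, for every $E$, the part of $\xi^E$ of degree at least $D$ has norm at most $\zeta$.

Start from $E_0=\{0\}$, and write $n_s=\dim E_s$. The part of $\xi^{E_s}_{j,l}$ of degree less than $D$ is a polynomial in $n_s$ variables. It has at most $(n_s+1)^D$ coefficients, each a vector in $\mathbb R^d$. Let $E_{s+1}$ be the span of $E_s$ and these coefficients, over all $j$ and $l\ge1$. Then
$$\|P_{E_{s+1}^\perp}\xi^{E_s}\|\le\zeta,\qquad n_{s+1}+1\le2mL(n_s+1)^D.$$

The increments $\xi^{E_{s+1}}-\xi^{E_s}$ are orthogonal, and their squared norms sum to at most $m/\sigma^2$. For some $s<S$, the increment therefore has norm at most $\zeta$. Take $E=E_{s+1}$. The triangle inequality gives the norm bound, and the recursion gives the dimension bound. ∎

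### B.3 RULING OUT HIDDEN LONG ATTACKS

A short vector in $P_ET_j$ might arise only from very long vectors in $T_j$, and (4) does not cover those. Additional features remove this possibility.

**Lemma 4.** *There is a subspace $F\supset E$ with $\dim F\le\dim E+m(1+2r/\tau)^{\dim E}$ and the following property. For every $u\in P_FT_j$ with $|u|\le r$, some $v\in T_j$ satisfies $|v|\le2r$ and $|P_E(u-v)|\le3\tau$.*

*Proof.* Take a $\tau$-net of the ball of radius $r$ in $E$, with at most $(1+2r/\tau)^{\dim E}$ points. For each $j$ and each net point $z$, let $v_{j,z}$ minimize
$$Q_z(v)=|P_Ev-z|^2+(\tau/r)^2|v|^2$$
over $T_j$. Let $F$ be the span of $E$ and all these minimizers.

Given $u=P_Fv'$ with $v'\in T_j$ and $|u|\le r$, choose $z$ within $\tau$ of $P_Eu$, and put $v=v_{j,z}$. The gradient $\nabla Q_z(v)$ lies in $F$, so
$$\langle\nabla Q_z(v),u-v\rangle=\langle\nabla Q_z(v),v'-v\rangle\ge0.$$
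Convexity of $Q_z$ now gives $Q_z(v)\le Q_z(u)\le2\tau^2$. Hence $|v|\le\sqrt2\,r$ and $|P_E(v-u)|\le(1+\sqrt2)\tau$. ∎

### B.4 BOUNDING THE RISK

Put $\psi_{j,l}=\mathbb E_E\phi_{j,l}$ and $\Delta_{j,l}=|P_{E^\perp}\xi^E_{j,l}|$, viewed as functions on $F$. We have $\nabla\psi_{j,l}=P_E\xi^E_{j,l}$, and $\psi_{j,l}$ obeys the bounds (3).

Let $u\in P_FT_j$ with $|u|\le r$, and take $v$ from Lemma 4. Since $3\tau/\sigma=\eta$,
$$\langle\nabla\psi_{j,l},u\rangle\ge\langle\nabla\psi_{j,l},v\rangle-\eta\ge\langle\xi^E_{j,l},v\rangle-2r\Delta_{j,l}-\eta.$$
Apply $\mathbb E_E$ to (4) and insert this bound. A second Taylor expansion, with error at most $r^2/(2\sigma^2L)\le\eta$, gives
$$L\big[\psi_{j,l}(x+u/L)-\psi_{j,l-1}(x)\big]\ge-5\eta-2r\Delta_{j,l}(x)\qquad(x\in F).\tag{5}$$

Define the nonnegative functions $f_a=1-\mathbb E_EU\mathbf 1_{A_a}$ and $g_b=\mathbb E_EU\mathbf 1_{B_b}$. Then $\psi_{j,0}=1-f_{a(j)}$ and $\psi_{j,L}\le g_{b(j)}$. Summing (5) along the segment from $x$ to $x+u$ gives
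$$1\le f_{a(j)}(x)+g_{b(j)}(x+u)+5\eta+\frac{2r}L\sum_{l=1}^L\Delta_{j,l}\Big(x+\frac{l-1}Lu\Big).\tag{6}$$

**Combining the estimates.** Integrate (6) against the plan $\pi$ that Lemma 2 provides for $P_FT$. The first two terms contribute at most $\operatorname{cost}(A)\le R^*+\eta$. Under each $\pi_j$, every intermediate point has law at most $\gamma$. By Cauchy–Schwarz and Lemma 3, the last term therefore contributes at most $2r\cdot2\zeta=\eta$. Thus
$$R_F=M(P_FT)\le|\pi|+2\eta\le R^*+9\eta<R^*+\varepsilon.$$

Finally, $S=O(m\varepsilon^{-4}\ln^2(m/\varepsilon))$, while $D$, $L$ and $r/\tau$ are polynomial in $m/\varepsilon$. Lemmas 3 and 4 give the stated bound on $\dim F$. Theorem 1 follows. ∎

## C CONSTRUCTING THE PIPELINE (THEOREM 2)

The subspace in Appendix B depends on an unknown near-optimal classifier. Here we build one from the sets $T_j$ alone. Appendix C.1 shows that plans tolerate small errors. Appendix C.2 constructs the features and the list of perturbations, and Appendix C.3 constructs the specialists.

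**Parameters.** Set $\theta=\eta\sigma/2$, $\lambda=\eta/r^2$ and $S'=\lceil1/(\lambda\theta^2)\rceil$.

### C.1 ROUNDING A PLAN

**Lemma 5.** *Let $\pi$ be a plan in a subspace $F$, for any family of sets, with $|u|\le r$. Let $v_j$ be Borel maps into compact sets $C_j\subset F$, with $\int|v_j(u)-u|\,d\pi\le2\theta$. Then $M(C)\ge|\pi|-2\eta$.*

*Proof.* For each $(j,x,u)$, write $v=v_j(u)$. Replace $(x,u)$ by $(\tilde x,v)$, where $\tilde x$ follows the subprobability measure
$$\min\big\{\mathcal N(\rho x,\sigma^2I),\ \mathcal N(\rho(x+u)-v,\sigma^2I)\big\}.$$
The laws of $\tilde x$ and $\tilde x+v$ are dominated by those of $\rho x+\sigma Z$ and $\rho(x+u)+\sigma Z$. The kernel $x\mapsto\rho x+\sigma Z$ preserves $\gamma$, so we obtain a plan for $C$.

The mass lost at $(j,x,u)$ is the total variation distance between the two Gaussians. This is at most
$$|\rho u-v|/\sigma\le\sigma r+|u-v|/\sigma,$$
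whose integral is at most $2\eta$. ∎

### C.2 FEATURES FROM REPEATED PROJECTION

Let $\Pi_j(z)$ be the point of $T_j$ nearest to $z$. It costs one oracle call.

Start from $F_0=\{0\}$. For $s<S'$, take a grid in $F_s$ that is a $\theta$-net of its ball of radius $r$. Let $F_{s+1}$ be the span of $F_s$ and all the points $\Pi_j(z)$ with $z$ in this grid. Put $F=F_{S'}$, and let $W_j\subset T_j$ collect the points $\Pi_j(z)$ from all rounds.

**Lemma 6.** $M(W)\le R^*\le R_F\le M(W)+6\eta$.

*Proof.* The first inequality follows from Lemma 1, and the second is immediate. For the third, let
$$V_s=\sup\Big\{|\pi|-\lambda\int|u|^2\,d\pi\Big\},$$
where the supremum is over plans for $P_{F_s}T$ with $|u|\le r$. Then $0\le V_s\le1/2$. Lemmas 1 and 2 give $V_s\ge R_{F_s}-3\eta\ge R_F-3\eta$.

By telescoping, $V_s-V_{s+1}\le\lambda\theta^2/2$ for some $s<S'$. Choose a plan $\pi$ whose objective is within $\lambda\theta^2/2$ of $V_{s+1}$. It has mass at least $R_F-4\eta$. Its projection onto $F_s$ is admissible for $V_s$, and projecting raises the objective by $\lambda\int|u-P_{F_s}u|^2d\pi$. Therefore
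$$\int|u-P_{F_s}u|^2\,d\pi\le\theta^2.\tag{7}$$

Given $u=P_{F_{s+1}}v'$ with $v'\in T_j$, choose a grid point $z$ within $\theta$ of $P_{F_s}u$. Put $v=\Pi_j(z)\in W_j$. Since $v-z\in F_{s+1}$,
$$\langle v-z,u-v\rangle=\langle v-z,v'-v\rangle\ge0.$$
Hence $|u-v|\le|u-z|\le|u-P_{F_s}u|+\theta$. By (7), the integral of $|u-v|$ is at most $2\theta$. Lemma 5 gives $M(W)\ge R_F-6\eta$. ∎

**The list of perturbations.** The oracle returns each point of $W_j$ in the form $\mu_a-\mu_b+\delta-\delta'$, with $\delta\in K_i$ and $\delta'\in K_{i'}$. Put all these $\delta$ and $\delta'$ on the list. By the first step in the proof of Lemma 1, every classifier has risk at least $M(W)\ge R^*-6\eta$ against the list. This proves part 2.

### C.3 THE ROUTER AND THE SPECIALISTS

**A finite graph.** Take a cube in $F$ of Gaussian measure at least $1-\eta$. Partition it into cubes $Q$ of diameter at most $\theta$, with centers $c_Q$.

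Form a bipartite graph with vertices $(a,Q)$ of weight $p_a\gamma(Q)$ and vertices $(b,Q')$ of weight $p_b\gamma(Q')$. Join the two when
$$\operatorname{dist}(c_{Q'}-c_Q,\,P_FT_j)\le\theta$$
for some $j$ with components $a$ and $b$. Compute a vertex cover of minimum weight $w^*$.

By the max-flow min-cut theorem, there is a flow of total value $w^*$ along the edges that uses each vertex at most up to its weight. Spread the flow on each edge according to $\gamma$ conditioned on its two cubes. This gives a plan for the convex sets $P_FT_j+2\theta\mathbb B$.

Apply Lemma 2 to these sets. Then apply Lemma 5 with the nearest-point maps onto $P_FT_j$. With Lemma 6, we obtain
$$w^*\le R_F+4\eta\le R^*+10\eta.\tag{8}$$

**Specialists.** The explanations are the triples $\omega=(a,i,Q)$ and $\omega'=(b,i',Q')$ whose vertices lie outside the cover. If one label has no explanation, always predict the other.

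Otherwise, fix a pair of explanations and let $j=(a,i,b,i')$. Their vertices are not adjacent. Let $w\in F$ be the unit vector pointing from $c_{Q'}-c_Q$ to the nearest point of $P_FT_j$. Then
$$\langle w,\,v-(c_{Q'}-c_Q)\rangle>\theta\qquad(v\in T_j).\tag{9}$$
Let $\delta^*$ minimize $\langle w,\cdot\rangle$ over $K_i$, and define
$$\ell_{\omega,\omega'}(z)=\langle w,\,z-\mu_a-c_Q-\delta^*\rangle+\theta/2.$$

If $z=\mu_a+x+\delta$ with $P_Fx\in Q$ and $\delta\in K_i$, then $\ell_{\omega,\omega'}(z)\ge0$. If $z=\mu_b+x'+\delta'$ with $P_Fx'\in Q'$ and $\delta'\in K_{i'}$, then (9) with $v=\mu_a-\mu_b+\delta^*-\delta'$ gives $\ell_{\omega,\omega'}(z)<0$.

**Risk and running time.** Suppose a clean input belongs to a vertex outside the cover. If its label is positive, then after any attack some row of the matrix $(\ell_{\omega,\omega'}(z))$ is nonnegative. If its label is negative, some column is negative. In both cases rule (1) is correct. By (8),
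$$\operatorname{Risk}(h)\le\widehat R:=w^*+\eta\le R^*+\varepsilon.$$

All grids and graphs have sizes bounded in terms of $m$ and $\varepsilon$. Each of the $S'=O(\varepsilon^{-5}\ln^2(m/\varepsilon))$ rounds adds a bounded number of exponentials. Outside the oracle, $d$ enters only through a bounded number of inner products and linear combinations. Theorem 2 follows. ∎

## D THE LOWER BOUND (THEOREM 3)

Our types combine a sparse attack with a dense one. A dense attack of large $\ell_1$ norm leaves a trace in $2^n$ auxiliary coordinates. Appendix D.1 shows that reading all of them gives a good defense. Appendix D.2 shows that the adversary can hide the trace from any $e^{cn}$ linear features. Throughout, $n$ is sufficiently large.

**Setup.** Let $\mathcal Q=\{\pm1\}^n$, and work in $\mathbb R^n\times\mathbb R^{\mathcal Q}$. Define $(Hu)_q=\langle q,u\rangle$ for $q\in\mathcal Q$, so that $\|Hu\|_\infty=\|u\|_1$. Put $p=s/n$ and $\mu=(20p\mathbf 1,0)$, and let
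$$K_0=\{(u,w):\ \|u\|_\infty\le1,\ \|w/n-Hu\|_\infty\le s\}.$$
For each $I\subset\{1,\dots,n\}$ of size $2s$, define the type
$$K_I=K_0+\{(v,0):\ \operatorname{supp}v\subset I,\ \|v\|_\infty\le40\}.$$
These sets are compact, convex and symmetric about the origin.

### D.1 A DEFENSE THAT READS EVERY COORDINATE

As is usual for sparse attacks, we use a clipped sum. Let $\Lambda(x)=\sum_i\max(-1,\min(1,x_i))$. Call a clean input $(x,w)$ with label $y$ *good* if $y\Lambda(x)>6s$ and $\|w\|_\infty\le n$.

Suppose two good inputs $(x,w)$ and $(x',w')$ with opposite labels could be attacked to the same point. Then $x-x'=u+v$, where $v$ has at most $4s$ nonzero entries and $(u,w-w')\in2K_0$. It follows that
$$\|u\|_1=\|Hu\|_\infty\le2s+2\le4s.$$
Hence $|\Lambda(x)-\Lambda(x')|\le4s+8s=12s$, a contradiction. So we may predict $+1$ exactly on the attacked versions of good positive inputs, and $R^*\le\Pr[\text{not good}]$.

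The summands of $y\Lambda(x)$ are independent, identically distributed and bounded by $1$. Since $p\to0$, their variance is bounded below, and their mean is
$$\int_0^{20p}\Pr[|Z+t|<1]\,dt\ge10p.$$
The Berry–Esseen theorem and a union bound over the auxiliary coordinates give
$$R^*\le\Phi(-4s/\sqrt n)+O(n^{-1/2})+2^{n+1}e^{-n^2/2}.$$
For $0\le t\le1$, we have $\Phi(-3t)-\Phi(-4t)\ge t\,\gamma(4)$. Since $s\ge3\ln n$ tends to infinity, the error terms are absorbed, and $R^*\le\Phi(-3s/\sqrt n)$.

### D.2 AN ATTACK ON EVERY SMALL SET OF FEATURES

Take a subspace of dimension at most $N$, and let $Y$ be its projection onto $\mathbb R^{\mathcal Q}$. The subspace is contained in $F=\mathbb R^n\times Y$, so it suffices to bound $R_F$ from below.

**Coupling the classes.** Define $\Psi:\mathbb R\to\mathbb R$ to be the identity outside $[0,40)$. On $[0,40)$, let it subtract $p$ from the coordinate $\Phi(x)-\Phi(0)$, modulo $\Phi(40)-\Phi(0)$. This map preserves $\gamma$.

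Let $\xi(x)$ indicate that the subtraction wraps around, an event of probability $p$. On $[\Phi(0),\Phi(40)]$, the function $\Phi^{-1}$ is Lipschitz with constant $1/\gamma(40)$. Hence
$$x-\Psi(x)=40p-40\,\xi(x)+u(x),\qquad|u(x)|\le C_1p,\tag{10}$$
where $C_1=40+2/\gamma(40)$. Taking expectations in (10) shows that $u$ has mean zero.

In $\mathbb R^n$, let the noise of the negative class be $X'\sim\gamma$. Let the noise of the positive class be $\Psi(X')$, applied coordinatewise. Give both classes the same noise in $Y$. The displacement between the noise vectors is
$$2\mu+(-40\xi,0)+(u,0),\tag{11}$$
where $\xi$ and $u$ now denote vectors, each with independent coordinates. By Chernoff's bound, $\xi$ has at most $2s$ nonzero entries except with probability $e^{-s/3}\le1/n$. Also $\|u\|_\infty\le1$.

**Hiding the trace.** We have $(u,0)\in P_FK_0$ whenever $Hu$ is within $\ell_\infty$ distance $s$ of $Y^\perp$. By duality, this distance equals
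$$\sup\{\langle\lambda,Hu\rangle:\ \lambda\in Y,\ \|\lambda\|_1\le1\}.\tag{12}$$

By Auerbach's lemma, $(Y,\|\cdot\|_1)$ has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Put $\nu_q=\sum_i|e_i(q)|$. Then $\sum_q\nu_q\le N$, and every $\lambda$ in (12) satisfies $|\lambda_q|\le\nu_q$. So (12) is at most
$$\frac s2+\sum_q\nu_q\,|\langle q,u\rangle|\,\mathbf 1\{|\langle q,u\rangle|>s/2\}.\tag{13}$$

We always have $|\langle q,u\rangle|\le C_1s$. Hoeffding's inequality gives
$$\Pr\big[|\langle q,u\rangle|>s/2\big]\le2e^{-n/(8C_1^2)}.$$
By Markov's inequality, (13) exceeds $s$ with probability at most $4C_1Ne^{-n/(8C_1^2)}$. For $c=1/(16C_1^2)$ and $N\le e^{cn}$, this is at most $1/n$.

**Combining the estimates.** With probability at least $1-2/n$, the displacement (11) lies in $P_F(2\mu+K_I)$ for some $I$. This set is contained in $P_F(2\mu+K_I-K_I)$, which is one of the sets $P_FT_j$.

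Restrict the coupling to this event and multiply it by the class weight $1/2$. The result is a plan for $P_FT$, so Lemma 1 gives $R_F\ge\frac12-\frac1n$. Theorem 3 follows. ∎
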